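# Exactly when cross-study validation converges almost surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Geman (2015) showed that the error rate of cross-study validation (CSV) converges in probability to the Bayes rate as studies accumulate, and almost surely if the population has no ties between the two classes. We determine the almost sure upper and lower limits for every population. The lower limit is the Bayes rate. The upper limit exceeds it by half the supremal weight of a set of ties on which the study effects span at most two dimensions. This gives a necessary and sufficient condition for almost sure convergence. The probability of a given deviation has order $m^{-r/2}$ for $m$ studies, where $r$ is the number of dimensions needed to produce that deviation, and we identify the constant in the nonlattice case. Leaving out a fixed number of studies does not change the criterion, whereas leaving out a growing number always restores convergence. Under a second moment condition, the limits and exponents are found for any number of classes.

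Key words: Classification, cross-validation, Bayes rule, random walk, recurrence.

## 1 Introduction

We study the long-run behavior of an error estimate that is recomputed whenever a new study becomes available. Suppose $m$ studies are drawn independently from a heterogeneous population, each large enough to reveal its own class probabilities and densities. Randomized cross-validation (*RCV*) trains and tests the Bayes classifier on the pooled studies. Cross-study validation (*CSV*) tests on each study the classifier trained on the others. Validation across studies is a common check on reproducibility in genomics [see e.g. Trippa et al (2015)].

Our starting point is the work of Chang and Geman (2015), who introduced this model. They proved that $e_{CSV}(m)\ge e_{RCV}(m)$ and that $\mathbb E e_{RCV}(m)$ is nondecreasing. Their Theorem 3 states that $e_{RCV}(m)$ converges almost surely to the population Bayes rate $e_{opt}$, and that $e_{CSV}(m)$ converges to it in probability. Almost sure convergence of CSV is obtained when $\{x:p(1)f(x|1)=p(2)f(x|2)\neq0\}$ has measure zero. This excludes a natural null hypothesis: a marker that is informative within each study but useless in the population. No rates are given.

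Ties are known to trouble leave-one-out estimates. For a majority vote on fair coin flips, the estimate is wrong by a constant with probability of order $m^{-1/2}$; see Devroye, Györfi and Lugosi (1996, Chapter 24) and Kearns and Ron (1999). Nachum, Urbanke and Weinberger (2026) analyze $k$-fold cross-validation through the same rule. Mean square bounds for potential function rules are due to Devroye and Wagner (1979), and exponential rates in multinomial classification go back to Glick (1973). The majority vote is the simplest one-dimensional case of what follows. We know of no earlier formula for the upper limit, nor any necessary and sufficient condition.

To each population we attach numbers $0=\gamma_0\le\gamma_1\le\cdots$, where $\gamma_r$ measures the weight of ties that can be governed by $r$ study-level variables. There are four results:

1. *With probability one, $\liminf e_{CSV}(m)=e_{opt}$ and $\limsup e_{CSV}(m)=e_{opt}+\gamma_2$.*

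2. *A deviation exceeding $\epsilon\in(\gamma_{r-1},\gamma_r)$ has probability of order $m^{-r/2}$, up to periodicity.*

3. *The criterion $\gamma_2=0$ is unchanged if a fixed number of studies is left out. No condition is needed if the numbers left out and retained both grow.*

4. *With finite variances, the first two statements hold for any number of classes.*

The number two comes from the recurrence of random walks [Pólya (1921), Chung and Fuchs (1951)]. Here the walk lives in a function space, and every tied coordinate is recurrent. The task is to find how many coordinates can return together.

Notation is fixed in §2 and the theorems are stated in §3. Examples are worked out in §4, open points are listed in §5, and §6 contains the proofs.

## 2 Mathematical Formulation

The model has the following ingredients:

$$\begin{aligned}
X&:\text{ the observation, in a space with a }\sigma\text{-finite measure }dx,\\
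Z&:\text{ a random study, with i.i.d. copies }Z_1,Z_2,\dots,\\
p_z(a)&:\text{ the probability of class }a\in\{1,2\}\text{ in study }z,\\
f_z(x|a)&:\text{ the corresponding density of }X,\text{ jointly measurable in }(z,x).
\end{aligned}$$

Write $\|\cdot\|$ for the norm of $L^1(dx)$ and put

$$D_z(x)=p_z(1)f_z(x|1)-p_z(2)f_z(x|2),\qquad D(x)=D_Z(x),\qquad \mu(x)=\mathbb ED(x).$$

Then $\|D_z\|\le1$, and we discard the null set where $D(x)$ is not integrable. Let $S_I=\sum_{i\in I}D_{Z_i}$ and $S_m=S_{\{1,\dots,m\}}$.

Code classes 1 and 2 by $+1$ and $-1$. A classifier $\chi$ has error $\frac12-\frac12\int\chi D_z\,dx$ on study $z$. The Bayes classifier for the pooled studies in $I$ is $\operatorname{sgn}S_I$, where $\operatorname{sgn}0=-1$ as in Chang and Geman (2015). Hence

$$e_{opt}=\frac12-\frac12\|\mu\|,\qquad e_{RCV}(m)=\frac12-\frac1{2m}\|S_m\|.$$

Leaving out $k$ studies in all possible ways gives

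$$e^{(k)}_{CSV}(m)=\frac12-\frac1{2k}\operatorname*{Av}_{|I|=k}\int S_I\operatorname{sgn}(S_m-S_I)\,dx,$$

where Av is the average over subsets of $\{1,\dots,m\}$. The usual CSV rate is $e_{CSV}=e^{(1)}_{CSV}$.

Define the set of *ties* and a finite measure by

$$T=\{x:\mu(x)=0<\mathbb E|D(x)|\},\qquad \nu(dx)=\mathbb E|D(x)|\,dx.$$

The hypothesis of Chang and Geman implies $\nu(T)=0$. The *rank* of $A\subset T$ is the dimension of the linear span of the random variables $D(x)$, $x\in A$, with almost surely equal variables identified. For a finite-dimensional space $V$ of integrable functions of $Z$, let $A_V=\{x\in T:D(x)\in V\}$. Set

$$\gamma_r=\tfrac12\sup\{\nu(A):A\subset T,\ \operatorname{rank}A\le r\}=\tfrac12\sup_{\dim V\le r}\nu(A_V).$$

Finally, let

$$g(u,t)=|u|\,\mathbb 1\{\min(u,0)<t\le\max(u,0)\},\qquad \phi_x(t)=\mathbb E\,g(D(x),t).$$

## 3 Results

The first three theorems assume nothing about the population beyond §2, except where stated. We begin with the path of the CSV curve.

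**Theorem 1.** *With probability one,*
$$\liminf_{m\to\infty}e_{CSV}(m)=e_{opt},\qquad \limsup_{m\to\infty}e_{CSV}(m)=e_{opt}+\gamma_2.$$
*Thus $e_{CSV}(m)\to e_{opt}$ almost surely if and only if $\gamma_2=0$. This holds if and only if $D(x_1),D(x_2),D(x_3)$ are linearly independent for almost every $(x_1,x_2,x_3)\in T^3$.*

If $Z$ takes at most three values, its centered functions span at most two dimensions. Then $\gamma_2=\nu(T)/2$, and $\nu(T)=0$ is necessary for almost sure convergence. With four values it is not; see §4.

We next ask how fast
$$\pi_m(\epsilon)=\mathbb P(|e_{CSV}(m)-e_{opt}|>\epsilon)$$
tends to zero. Call a space $V$ of dimension $r\geq1$ *critical* if $\nu(A_V)>2\gamma_{r-1}$. Its elements are bounded and centered (Lemma 5), so the inner product $\mathbb E[vv']$ gives it a Euclidean volume. For $v\in V$ put
$$\Phi_V(v)=\int_{A_V}\phi_x(\mathbb E[vD(x)])\,dx.$$

**Theorem 2.** *Let $r\ge1$.*

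*(a) If $\epsilon>\gamma_{r-1}$, then $\pi_m(\epsilon)=O(m^{-r/2})$. If $\epsilon>\nu(T)/2$, then $\pi_m(\epsilon)$ decays exponentially.*

*(b) If $\gamma_{r-1}<\epsilon<\gamma_r$, there are $c>0$ and $L$ such that, for all large $m$,*
$$\max_{0\le l\le L}\pi_{m+l}(\epsilon)\ge c\,m^{-r/2}.$$

*(c) For $\epsilon$ as in (b), the family $\mathcal V$ of $r$-dimensional spaces with $\nu(A_V)\ge2\epsilon$ is finite. Suppose that each $V\in\mathcal V$ satisfies $\operatorname{vol}\{\Phi_V=\epsilon\}=0$ and $|\mathbb Ee^{iv}|<1$ for all nonzero $v\in V$. Then*
$$m^{r/2}\pi_m(\epsilon)\longrightarrow(2\pi)^{-r/2}\sum_{V\in\mathcal V}\operatorname{vol}\{\Phi_V>\epsilon\}\in(0,\infty).$$

In particular, $\pi_m(\epsilon)=O(m^{-1/2})$ for every population and every $\epsilon>0$, and the decay is exponential under the hypothesis of Chang and Geman. The expected number of deviations up to time $n$ has order $\sqrt n$ for $0<\epsilon<\gamma_1$ and $\log n$ for $\gamma_1<\epsilon<\gamma_2$. It is bounded for $\epsilon>\gamma_2$.

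One might hope to remove these deviations by testing on several studies at once. This works if their number grows, but not if it is fixed.

**Theorem 3.** *(a) For fixed $k$, Theorems 1 and 2 hold for $e^{(k)}_{CSV}$, with*
$$\nu(dx)=k^{-1}\mathbb E|S_k(x)|\,dx,\qquad \phi_x(t)=k^{-1}\mathbb E\,g(S_k(x),t).\tag{3.1}$$
*In particular, the condition for almost sure convergence does not depend on $k$.*

*(b) If $k_m\to\infty$ and $m-k_m\to\infty$, then $\mathbb P(|e^{(k_m)}_{CSV}(m)-e_{opt}|>\epsilon)$ decays exponentially for every $\epsilon>0$. Hence $e^{(k_m)}_{CSV}(m)\to e_{opt}$ almost surely.*

Finally, consider $q\ge2$ classes. Put $F_z(x,a)=p_z(a)f_z(x|a)$ and $F=F_Z$. The classifier trained on $I$ maximizes $\sum_{i\in I}F_{Z_i}(x,a)$ over $a$, with ties going to the largest index. A tie between two classes now matters only while they are ahead of the rest.

Let $O(x)$ be the set of classes maximizing $\mathbb EF(x,a)$. For a square-integrable $h=h(Z)$, let $O_h(x)$ be the set of maximizers of $\mathbb E[hF(x,a)]$ within $O(x)$. For nonempty $C\subset O(x)$ put
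$$\omega(x,C)=\max_a\mathbb EF(x,a)-\mathbb E\min_{a\in C}F(x,a),$$
and define
$$\gamma_r=\sup\int_A\omega(x,O_h(x))\,dx.\tag{3.2}$$
The supremum is over all $h$ and measurable $A$ such that the differences $F(x,a)-F(x,b)$, for $x\in A$ and $a,b\in O_h(x)$, span at most $r$ dimensions. For $q=2$ the choice $h=0$ is best, and we recover the earlier definition.

**Theorem 4.** *Suppose $\mathbb EF(x,a)^2<\infty$ for every $a$ and almost every $x$. With $\gamma_r$ given by (3.2), the two limits in Theorem 1, the polynomial bound in Theorem 2(a), and Theorem 2(b) hold for $q$ classes.*

## 4 Worked Examples

In each of the following models the numbers $\gamma_r$ can be computed exactly.

**Example 1.** Let $Z$ be uniform on $\{1,\dots,J\}$, $J\geq2$, with equal class probabilities. Let $f_j$ be the $N(j,1)$ density and $\bar f=J^{-1}\sum_jf_j$. In study $j$, class 1 has density $f_j$ and class 2 has density $\bar f$. Almost every point is a tie, and $e_{opt}=1/2$.

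The $f_j$ are analytic and linearly independent, so no nontrivial combination vanishes on a set of positive measure. Every such set therefore has rank $J-1$. With $\gamma=\frac14\mathbb E\|f_Z-\bar f\|$, we get $\gamma_r=0$ for $r<J-1$ and $\gamma_r=\gamma$ otherwise. For $J=2,3$ the CSV curve oscillates forever between $1/2$ and $1/2+\gamma$. For $J\ge4$ it converges almost surely. Every exponent in Theorem 2 occurs in this family.

**Example 2.** Let $X$ be discrete and let each study be a single labeled observation. Then CSV is the ordinary leave-one-out estimate for the rule that takes a majority vote in each cell. Let $w_1\ge w_2\ge\cdots$ be the probabilities of the cells in which both classes are equally likely, padded with zeros. The variables $D(x)$ have disjoint supports, so $\gamma_r=(w_1+\dots+w_r)/2$. Thus
$$\limsup e_{CSV}(m)=e_{opt}+\tfrac12(w_1+w_2)\quad\text{a.s.},$$
however many cells are tied.

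**Example 3.** If every $\gamma_r$ vanishes, then $\pi_m(\epsilon)$ decays faster than every power. No better general rate exists. Let $\delta_m$ decay faster than every power, and choose even integers $m_1<m_2<\cdots$ with $(2m_r)^{-r/2}\ge\delta_{m_r}$. Let $Z=(\xi_0,\xi_1,\dots)$ consist of independent fair signs. On $[0,1]$ put
$$D(x)=\frac{\xi_0}2+\sum_{j\ge1}\frac{\xi_jx^j}{2^{j+3}m_j},$$
and let $p_Z(a)f_Z(x|a)=(1\pm D(x))/2$ for $a=1,2$. By the Vandermonde determinant, every set of finite rank is finite. Hence every $\gamma_r$ is zero.

At time $m_r$, the sums of the copies of $\xi_0,\dots,\xi_{r-1}$ all vanish with probability at least $(2m_r)^{-r/2}$. On this event $|S_{m_r}|\le1/8$, while $|D_{Z_i}|\ge3/8$. So $S_{m_r}-D_{Z_i}$ and $D_{Z_i}$ have opposite signs everywhere, and $e_{CSV}(m_r)\ge1/2+3/16$. Since $e_{opt}=1/2$, we get $\pi_m(1/8)\ge\delta_m$ infinitely often.

## 5 Discussion

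Chang and Geman suggest judging whether enough studies have been collected by whether the RCV and CSV curves have met. Since RCV always converges, Theorem 1 says that the curves eventually stay together exactly when $\gamma_2=0$. Otherwise the gap reopens infinitely often. Theorem 3(b) gives a modification that works for every population.

Some questions are not settled here. What is the order of $\pi_m(\epsilon)$ at the thresholds $\epsilon=\gamma_r$? How do the constants, which depend on the population, behave near an exact tie? What replaces (3.2) for three or more classes with infinite variances?

## 6 Proofs

We fix $k$, use (3.1), and write $e(m)=e^{(k)}_{CSV}(m)$. In this way Theorem 3(a) is proved together with Theorems 1 and 2. Joint measurability makes $x\mapsto D(x)$ a measurable map into a separable subspace of $L^1$. Hence the sets $A_V$ and the sets of linearly independent tuples are measurable.

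Call $R_m$ *negligible* if $\mathbb P(|R_m|>\eta)$ decays exponentially for every $\eta>0$. If changing one $Z_i$ changes $R_m$ by at most $b/m$, then $\mathbb P(R_m>\mathbb ER_m+t)\le e^{-2mt^2/b^2}$ [McDiarmid (1989)]. Such a sequence is therefore negligible if it is nonnegative and its mean tends to zero.

Let $w(x)$ be the density of $\nu$, and put
$$\tau_x(K)=k^{-1}\mathbb E[|S_k(x)|;\,|S_k(x)|\ge K],\qquad G_m(A)=\int_A\phi_x(S_m(x))\,dx.$$
Then
$$0\le\phi_x(t)\le\tau_x(|t|)\le w(x),\qquad \int\tau_x(K)\,dx\to0\quad(K\to\infty).\tag{6.1}$$
For $x\in T$ the positive and negative parts of $S_k(x)$ have equal means, so
$$\phi_x(t)\le w(x)/2=\phi_x(0)=\lim_{t\to0}\phi_x(t).\tag{6.2}$$

**Lemma 1.** *The sequence $e(m)-e_{opt}-G_m(T)$ is negligible.*

**Proof.** The mean of $M_m=\|S_m/m-\mu\|$ tends to zero, by the $L^1$ law of large numbers at each $x$ and dominated convergence. Changing one study changes $M_m$ by at most $2/m$. So $M_m$ is negligible, and hence so is $e_{RCV}(m)-e_{opt}$.

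Since $g(u,t)=\frac u2(\operatorname{sgn}t-\operatorname{sgn}(t-u))$ and $\operatorname{Av}S_I/k=S_m/m$,
$$e(m)-e_{RCV}(m)=\int\hat\phi_x(S_m(x))\,dx,\qquad \hat\phi_x(t)=k^{-1}\operatorname*{Av}_{|I|=k}g(S_I(x),t).$$
For fixed $x$, $\hat\phi_x(t)$ is the mass of a half-line under the measure $k^{-1}\operatorname{Av}|S_I(x)|\delta_{S_I(x)}$. The mass of any interval is a U-statistic with integrable kernel, so it converges in $L^1$ to its mean. The finite-grid argument of the Glivenko–Cantelli theorem then gives $\mathbb E\sup_t|\hat\phi_x(t)-\phi_x(t)|\to0$.

This expectation is at most $2w(x)$, so $R_m=\int\sup_t|\hat\phi_x(t)-\phi_x(t)|\,dx$ has mean tending to zero. One study belongs to a fraction $k/m$ of the sets $I$, so changing it changes $R_m$ by at most $2k/m$. Thus $R_m$ is negligible.

It remains to treat $G_m(T^c)$, to which only points with $\mu(x)\ne0$ contribute. With $B=\{|S_m|<m|\mu|/2\}$,
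$$G_m(T^c)\le\int_{\mu\ne0}\tau_x(m|\mu(x)|/2)\,dx+\nu(B).$$
The integral is deterministic and tends to zero. Also $\int_B|\mu|\,dx\le2M_m$. On $\{\mu\ne0\}$ the finite measure $\nu$ is absolutely continuous with respect to $|\mu|\,dx$, so $\nu(B)$ is negligible. □

The next lemma collects classical estimates. Part (a) is due to Esseen (1968), and (b) uses the smoothing method of Stone (1965). We include proofs in the form needed.

**Lemma 2.** *Let $\xi$ be a centered random vector in $\mathbf R^r$ with linearly independent coordinates, and let $W_m=\xi_1+\dots+\xi_m$ be the sum of independent copies.*

*(a) For every $K$, $\mathbb P(|W_m|\le K)=O(m^{-r/2})$.*

*If $\xi$ has identity covariance, there are $K_0,c_1,c_2>0$, depending only on its law, with the following properties.*

*(b) Let $(\xi_i,\zeta_i)$ be i.i.d., where $\zeta_i$ is a centered square-integrable vector. Let $N$ be centered Gaussian with the covariance of the residual of $\zeta$ after linear regression on $\xi$. For closed $B$ put*
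$$P_m=m^{r/2}\,\mathbb P\Big(|W_m|\le K_0,\ m^{-1/2}\sum_{i\le m}\zeta_i\in B\Big).$$
*Then $\limsup P_m\le c_2\mathbb P(N\in B)$. If $\mathbb P(N\in\partial B)=0$, then also $\liminf P_m\ge c_1\mathbb P(N\in B)$.*

*(c) For each $\delta>0$ there are $L$ and $c>0$ such that, almost surely on $\{|W_m|\le K_0\}$,*
$$\mathbb P\Big(\min_{0\le l\le L}|W_{m+l}|<\delta\ \Big|\ \xi_1,\dots,\xi_m\Big)\ge c.$$

**Proof.** (a) Let $\psi$ be the characteristic function of $\xi$, and let $\xi'$ be an independent copy. Then $1-|\psi(\theta)|^2=\mathbb E[1-\cos\theta\cdot(\xi-\xi')]$. For large $M$, the second moment matrix of $(\xi-\xi')\mathbb 1\{|\xi-\xi'|\le M\}$ is positive definite. Hence there are $c_0,\rho>0$ with
$$1-|\psi(\theta)|^2\ge c_0|\theta|^2\qquad(|\theta|\le\rho).$$
Call $\kappa$ a *kernel* if it is a nonnegative Schwartz function whose Fourier transform is supported in this ball. By dilation, some kernel is at least one on $\{|s|\le K\}$. Fourier inversion gives
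$$\mathbb P(|W_m|\le K)\le\mathbb E\kappa(W_m)\le(2\pi)^{-r}\int|\hat\kappa|\,|\psi|^m\,d\theta=O(m^{-r/2}).$$

(b) Let $\Psi$ be the characteristic function of $(\xi,\zeta)$. From $1-\cos(x+y)\ge\frac12(1-\cos x)-(1-\cos y)$ we get
$$1-|\Psi(\theta,t)|^2\ge\tfrac12c_0|\theta|^2-\mathbb E(t\cdot\zeta)^2\qquad(|\theta|\le\rho).$$
Write $Q_m=m^{-1/2}\sum_{i\le m}\zeta_i$. For any kernel, the central limit theorem and dominated convergence give
$$m^{r/2}\mathbb E[\kappa(W_m)e^{it\cdot Q_m}]=\frac1{(2\pi)^r}\int\hat\kappa\Big(\frac\theta{\sqrt m}\Big)\Psi\Big(\frac\theta{\sqrt m},\frac t{\sqrt m}\Big)^md\theta\longrightarrow\frac{\int\kappa}{(2\pi)^{r/2}}\,\mathbb Ee^{it\cdot N}.$$
By Lévy's continuity theorem, the measures $m^{r/2}\mathbb E[\kappa(W_m);Q_m\in\cdot\,]$ converge weakly to $(2\pi)^{-r/2}\int\kappa$ times the law of $N$.

Fix a nonzero kernel and put $K_0^2=2\int|s|^2\kappa/\int\kappa$. The function $(1-|s|^2/K_0^2)\kappa(s)$ is a difference of two kernels. It has positive integral and is at most $(\sup\kappa)\mathbb 1\{|s|\le K_0\}$. This gives the lower bound. A kernel majorizing the same indicator gives the upper bound.

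(c) Let $\Gamma$ be the closure of the set of finite sums, including the empty sum, of points in the support of $\xi$. Then $W_m\in\Gamma$ almost surely. The support lies in no closed half-space through the origin, so it generates $\mathbf R^r$ as a convex cone.

Given $s\in\Gamma$, write $-s=\sum t_jy_j$ with finitely many $t_j\ge0$ and support points $y_j$. By Dirichlet's approximation theorem, we can choose an integer $n\ge1$ with all $nt_j$ arbitrarily close to integers $n_j\ge0$. Then $(n-1)s+\sum n_jy_j\in\Gamma$ is arbitrarily close to $-s$. Hence $-s\in\Gamma$, and $\mathbb P(|s+W_l|<\delta/2)>0$ for some $l\geq0$. Now cover the compact set $\Gamma\cap\{|s|\le K_0\}$ by finitely many balls of radius $\delta/2$ centered in it. □

The next two lemmas hold for any finite measure space $(T,\nu)$ and any jointly measurable family of centered integrable variables $D(x)$. The first is the main step. It shows that the coordinates which are small at time $m$ lie, up to small measure, in a set of low rank.

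**Lemma 3.** *Fix $r\ge0$ and $K,\eta>0$, and let $B_m=\{x\in T:|S_m(x)|\le K\}$. Outside an event of probability $O(m^{-(r+1)/2})$, there is a space $U$ with $\dim U\le r$ and $\nu(B_m\setminus A_U)<\eta$.*

**Proof.** Put $n=r+1$. Let $\mathcal I\subset T^n$ be the set of tuples $\mathbf x$ for which $D(x_1),\dots,D(x_n)$ are linearly independent. By Lemma 2(a),
$$C(\mathbf x)=\sup_m m^{n/2}\,\mathbb P(\mathbf x\in B_m^n)$$
is finite on $\mathcal I$. Choose $M$ so that $\mathcal I'=\mathcal I\cap\{C\le M\}$ satisfies $\nu^n(\mathcal I\setminus\mathcal I')\le\eta^n/2$.

Suppose no suitable $U$ exists. Whatever $j\le r$ points have been chosen, the points of $B_m$ with $D(x)\notin\operatorname{span}(D(x_1),\dots,D(x_j))$ then have measure at least $\eta$. Successive integration gives $\nu^n(\mathcal I\cap B_m^n)\ge\eta^n$, and hence
$$\nu^n(\mathcal I'\cap B_m^n)\ge\eta^n/2.$$
The left side has mean at most $M\nu(T)^nm^{-n/2}$. Apply Markov's inequality. □

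**Lemma 4.** *There are a countable partition $T_0,T_1,\dots$ of $T$ and finite-dimensional spaces $V_j$, $j\ge1$, with $T_j\subset A_{V_j}$ and $\nu(T_j)>0$ for $j\geq 1$, such that for every finite-dimensional $U$,*
$$\nu(T_0\cap A_U)=0,\qquad \nu(T_j\cap A_U)=0\ \text{ unless }V_j\subset U.$$

**Proof.** This is a standard exhaustion argument. Call a set *pure* if it has positive measure, lies in some $A_V$, and meets $A_U$ in a null set for every proper subspace $U$ of $V$. If $\nu(B\cap A_V)>0$, choosing such a $V$ of least dimension produces a pure subset of $B$. Take a maximal disjoint family of pure sets, which is countable, and let $T_0$ be the remainder. For the last assertion, note that $T_j\cap A_U\subset A_{V_j\cap U}$. □

We return to two classes, where the bound $\|D_z\|\le1$ makes moment assumptions unnecessary.

**Lemma 5.** *A critical space $V$ of dimension $r$ consists of bounded centered variables. Identify it with $\mathbf R^r$ through an orthonormal basis $\xi$, and put $W_m^V=\sum_{i\le m}\xi(Z_i)$. Then $G_m(A_V)=\Phi_V(W^V_m)$ almost surely. The function $\Phi_V$ is continuous almost everywhere and at zero, and*
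$$\Phi_V(0)=\nu(A_V)/2,\qquad \limsup_{|s|\to\infty}\Phi_V(s)\le\gamma_{r-1}.$$

**Proof.** Start with any basis $\xi$, and write $D(x)=\ell(x)\cdot\xi$ on $A_V$. For $\theta\ne0$ the set $\{x\in A_V:\ell(x)\cdot\theta=0\}$ has rank at most $r-1$. Thus
$$\nu\{x\in A_V:\ell(x)\cdot\theta=0\}\le2\gamma_{r-1}<\nu(A_V).\tag{6.3}$$
The function $s\mapsto\int_{A_V}|\ell(x)\cdot s|\,dx$ is therefore positive on the unit sphere. It is lower semicontinuous by Fatou's lemma, so it is at least $c|s|$ for some $c>0$. By Fubini's theorem, its value at $\xi(Z)$ is almost surely $\int_{A_V}|D_Z|\,dx\le1$. Hence $\xi$ is bounded. By (6.3) the vectors $\ell(x)$ span $\mathbf R^r$, and $\ell(x)\cdot\mathbb E\xi=0$, so $\xi$ is centered.

Now take $\xi$ orthonormal, so that $\Phi_V(s)=\int_{A_V}\phi_x(\ell(x)\cdot s)\,dx$. The formula for $G_m(A_V)$ follows from Fubini's theorem, and the behavior at zero from (6.2). Suppose $|s_n|\to\infty$ and $s_n/|s_n|\to\theta$. The integrand then tends to zero wherever $\ell(x)\cdot\theta\ne0$, so (6.2) and (6.3) give the bound at infinity.

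Finally, each $\phi_x$ has countably many discontinuities and $\ell(x)\ne0$. So for almost every $s$, the point $\ell(x)\cdot s$ is a continuity point of $\phi_x$ for almost every $x$. At such $s$, $\Phi_V$ is continuous by dominated convergence. □

**Proof of Theorem 1.** Fix $r\ge0$ and $\eta>0$, and choose $K$ with $\int\tau_x(K)\,dx\le\eta$. By (6.1), $G_m(T\setminus A_U)\le\eta+\nu(B_m\setminus A_U)$. Lemmas 1 and 3 show that, outside an event of probability $O(m^{-(r+1)/2})$, some $U$ with $\dim U\le r$ satisfies
$$-\eta\le e(m)-e_{opt}\le G_m(A_U)+3\eta\le\tfrac12\nu(A_U)+3\eta\le\gamma_r+3\eta.\tag{6.4}$$
For $r=2$ these probabilities are summable. Hence $\liminf e(m)\ge e_{opt}$ and $\limsup e(m)\le e_{opt}+\gamma_2$ almost surely. For $r=0$ we get convergence in probability, and so almost sure convergence along a subsequence. This identifies the lower limit.

Suppose $\gamma_2>0$, and let $r\in\{1,2\}$ be least with $\gamma_r=\gamma_2$. There are critical spaces of dimension $r$ with $\nu(A_V)/2$ arbitrarily close to $\gamma_2$. A centered walk with finite variance in one or two dimensions almost surely enters every neighborhood of zero infinitely often [Chung and Fuchs (1951)]. By Lemmas 1 and 5,
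$$\limsup e(m)-e_{opt}\ge\limsup\Phi_V(W_m^V)=\nu(A_V)/2\quad\text{a.s.}$$
This identifies the upper limit.

If $\gamma_2=0$, then $A_U$ is null whenever $\dim U\le2$, and successive integration shows that almost every triple is independent. If $\gamma_2>0$, all triples from some set of positive measure are dependent. □

**Proof of Theorem 2.** (a) Use (6.4) with $r-1$ in place of $r$ and $\eta$ small. For the exponential bound, use Lemma 1 and $0\le G_m(T)\le\nu(T)/2$.

(b) Choose $V$ of dimension at most $r$ with $\nu(A_V)>2\epsilon$. It has dimension $r$ and is critical. By Lemma 5, there are $\eta,\delta>0$ such that $\Phi_V>\epsilon+\eta$ on $\{|s|<\delta\}$. Lemma 2(b), with $B$ the whole space, and Lemma 2(c) give
$$\sum_{l=0}^L\mathbb P(|W^V_{m+l}|<\delta)\ge c\,m^{-r/2}$$
for large $m$. Now apply Lemma 1.

(c) Fix $\epsilon'\in(\gamma_{r-1},\epsilon)$. In Lemma 4 choose $J$ with $\sum_{j>J}\nu(T_j)<2(\epsilon'-\gamma_{r-1})$. Suppose $\dim U\le r$ and $\nu(A_U)\ge2\epsilon'$. Let $U'$ be the sum of those $V_j$, $j\le J$, that lie in $U$. Then $\nu(A_{U'})>2\gamma_{r-1}$, which forces $\dim U'=r$ and $U=U'$. So there are finitely many such $U$, and $\mathcal V$ is finite. It also follows that, for small $\eta$, every $U$ with $\dim U\le r$ and $\nu(A_U)\geq2(\epsilon-3\eta)$ belongs to $\mathcal V$. By (6.4),
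$$\pi_m(\epsilon)\le\sum_{V\in\mathcal V}\mathbb P(\Phi_V(W_m^V)>\epsilon-3\eta)+O(m^{-(r+1)/2}).$$

The sets $\{\Phi_V>t\}$ are bounded for $t>\gamma_{r-1}$. For distinct $V,V'\in\mathcal V$, the space $V+V'$ has dimension at least $r+1$. By Lemma 2(a), the probability that both walks lie in given bounded sets is $O(m^{-(r+1)/2})$. Lemma 1 and Bonferroni's inequality therefore give
$$\pi_m(\epsilon)\ge\sum_{V\in\mathcal V}\mathbb P(\Phi_V(W_m^V)>\epsilon+\eta)-O(m^{-(r+1)/2}).$$

We now use the local limit theorem of Stone (1965). For a centered step in $\mathbf R^r$ with identity covariance and $|\psi(\theta)|<1$ for $\theta\ne0$, it gives
$$m^{r/2}\mathbb P(W_m\in B)\to(2\pi)^{-r/2}\operatorname{vol}(B)$$
for cubes, and hence for bounded Borel sets with null boundary. Since $\Phi_V$ is continuous almost everywhere, $\{\Phi_V>t\}$ has null boundary for all but countably many $t$. Apply the theorem to both bounds and let $\eta\downarrow0$, avoiding these levels. The limit is finite by boundedness, and positive by the choice of $V$ in (b). □

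**Proof of Theorem 3.** Part (a) has been proved above. The null sets of $\nu$ do not depend on $k$, since $S_k(x)=0$ almost surely exactly when $D(x)=0$ almost surely.

For (b), put $M_{j,m}=\operatorname{Av}_{|I|=j}\|S_I/j-\mu\|$. The classifier $\chi=\operatorname{sgn}S_{I^c}$, with $|I|=k$, satisfies
$$0\le\|\mu\|-\int\chi\mu\,dx\le2\|S_{I^c}/(m-k)-\mu\|.$$
Hence $|e^{(k)}_{CSV}(m)-e_{opt}|\le\frac12M_{k,m}+M_{m-k,m}$. Changing one study changes $M_{j,m}$ by at most $(j/m)(2/j)=2/m$. Its mean is $\mathbb E\|S_j/j-\mu\|$, which tends to zero as $j\to\infty$. Both terms are therefore negligible when $k=k_m$. □

**Proof of Theorem 4.** *Step 1: reduction.* Let $\alpha(s)$ be the largest index at which $s\in\mathbf R^q$ is maximal. Put $\Sigma_m=\sum_{i\le m}F_{Z_i}$, and let $\lambda(dx)=\mathbb E|F(x)|_1dx$ be the law of $X$. Redefine
$$g(u,s)=u_{\alpha(s)}-u_{\alpha(s-u)},\qquad \phi_x(s)=\mathbb E\,g(F(x),s),\qquad \tau_x(K)=\mathbb E[|F(x)|_1;|F(x)|_1>K].$$
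For $u\ge0$ we have $0\le g(u,s)\le|u|_1$, and
$$e_{CSV}(m)-e_{RCV}(m)=\int\frac1m\sum_{i\le m}g(F_{Z_i}(x),\Sigma_m(x))\,dx.$$
Each set $\{u:\alpha(s-u)=a\}$ is an orthant in the variables $u_a-u_b$. The proof of Lemma 1, with the multivariate Glivenko–Cantelli argument, shows that $e_{CSV}(m)-e_{opt}-G_m$ is negligible, where $G_m=\int\phi_x(\Sigma_m(x))\,dx\ge0$.

Say that $C$ *leads by $K$* at $s$ if $\max_{a\in C}s_a>s_b+K$ for all $b\notin C$. If $C\subset O(x)$ leads by $K$, then
$$\omega(x,C)-\max_{a,b\in C}|s_a-s_b|-\tau_x(K)\le\phi_x(s)\le\omega(x,C)+\tau_x(K).\tag{6.5}$$
Indeed, $\phi_x(s)-\omega(x,C)=\mathbb E[\min_{a\in C}F(x,a)-F(x,b)]$ with $b=\alpha(s-F(x))$. When $|F(x)|_1\le K$, we have $b\in C$ and $F(x,b)-F(x,a)\le s_b-s_a$ for every $a$. Otherwise the integrand is at most $|F(x)|_1$ in absolute value.

For fixed $K$, the $\lambda$-measure of the set where $O(x)$ fails to lead by $K$ at $\Sigma_m(x)$ is negligible. To see this, let $\Delta(x)>0$ be the gap between the largest mean $\mathbb EF(x,a)$ and the largest mean outside $O(x)$, where the latter exists. Failure requires $m\Delta(x)\le2K$ or $|\Sigma_m(x)/m-\mathbb EF(x)|_1\ge\Delta(x)/2$. These two sets are handled as at the end of Lemma 1.

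*Step 2: upper bounds.* Now let $T$ consist of the triples $y=(x,a,b)$ with $a,b\in O(x)$. Let $\nu$ be $\lambda$ times counting measure, and let $D(y)=F(x,a)-F(x,b)$, with partial sums $S_m(y)$. Write $\hat h(y)=\mathbb E[hD(y)]$. For $s=\hat h$ or $s=S_m$, put
$$C_K(s,x)=\{a\in O(x):s(x,b,a)\le K\text{ for all }b\in O(x)\},\qquad \Omega_K(s)=\int\omega(x,C_K(s,x))\,dx.$$
By Step 1, $G_m\le\Omega_K(S_m)+\int\tau_x(K)\,dx$ up to a negligible term.

Fix $r,K,\eta$. We claim that there is $n$ such that, for all $h\in L^2$,
$$\Omega_{K+1}(\hat h)>\gamma_r+\eta\ \Longrightarrow\ \nu(\{|\hat h|\le n\}\setminus A_U)\ge1/n\ \text{ whenever }\dim U\le r.\tag{6.6}$$
Otherwise take counterexamples $h_n,U_n$, and use the partition of Lemma 4. Pass to a diagonal subsequence on which, for each $j$, the projection of $h_n$ on $V_j$ either stays bounded or tends to infinity with a limiting direction.

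In the bounded case, $\nu(T_j\cap\{|\hat h_n|\le n\})\to\nu(T_j)>0$, so $V_j\subset U_n$ eventually. The sum $V$ of these spaces thus has dimension at most $r$, and the projections of $h_n$ on $V$ are bounded. In the other case, $|\hat h_n|\to\infty$ almost everywhere on $T_j$, because $D(y)$ is orthogonal to the limiting direction only on a null subset. Also $\nu(T_0\cap\{|\hat h_n|\le n\})<1/n$. Along a further subsequence, $|\hat h_n|\to\infty$ almost everywhere outside $A_V$.

Let $h_n'$ be the projection of $h_n$ on $V^\perp$. For almost every $x$ and all large $n$, every $y=(x,a,b)\in T$ satisfies one of two alternatives:

- $D(y)\in V$ and $\hat h_n'(y)=0$;
- $\hat h_n(y)$ and $\hat h_n'(y)$ have the same sign, and both exceed $K+1$ in modulus.

Let $A_n$ be the set of $x$ where this holds, so that $\lambda(A_n^c)\to0$. On $A_n$ we have $C_{K+1}(\hat h_n,x)\subset O_{h_n'}(x)$, and all differences within $O_{h_n'}(x)$ lie in $V$. As $\omega(x,C)$ increases with $C$, it follows that $\Omega_{K+1}(\hat h_n)\le\gamma_r+\lambda(A_n^c)$. This contradiction proves (6.6).

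To apply (6.6) to $S_m$, take an orthonormal basis $(v_j)$ of the separable closed span of the $D(y)$, and put $h_l=\sum_{j\le l}\big(\sum_{i\le m}v_j(Z_i)\big)v_j$. For each $y$, $\hat h_l(y)\to S_m(y)$ in mean square. Along a subsequence, the convergence holds almost surely for almost every $y$, and then $C_K(S_m,x)\subset C_{K+1}(\hat h_l,x)$ eventually.

If $\Omega_K(S_m)>\gamma_r+\eta$, Fatou's lemma shows that (6.6) applies to $h_l$ for large $l$. The reverse Fatou lemma gives $\nu(\{|S_m|\le n\}\setminus A_U)\ge1/n$ whenever $\dim U\le r$. By Lemma 3 this has probability $O(m^{-(r+1)/2})$.

Taking $K$ large and $\eta$ small proves the polynomial upper bounds. As in Theorem 1, they yield the lower limit and $\limsup e_{CSV}(m)\le e_{opt}+\gamma_2$.

*Step 3: lower bounds.* Let $\gamma_{r-1}<\epsilon<\gamma_r$. Choose $h,A$ in (3.2) and $\eta>0$ such that the integral exceeds $\epsilon+4\eta$. The corresponding differences span a space $V$ of dimension exactly $r$, and $h\perp V$. Let $W_m$ be the walk of an orthonormal basis of $V$. With $\sigma(x)^2=\max_{a,b\in O(x)}\mathbb ED(x,a,b)^2$, choose $K,\delta$ so that
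$$\int_A\big(\omega(x,O_h(x))-\delta\sigma(x)-\tau_x(K)\big)^+dx>\epsilon+4\eta.\tag{6.7}$$
Call $x\in A$ *bad* at time $m$ if $S_m(x,a,b)\le\sqrt m$ for some $a\in O_h(x)$ and $b\in O(x)\setminus O_h(x)$. We show that, for large $m$,
$$\mathbb P\big(|W_m|\le K_0,\ \lambda(\text{bad})\le\eta\big)\ge c\,m^{-r/2}.\tag{6.8}$$

If $h$ is constant, no point is bad and Lemma 2(b) suffices. Otherwise center and normalize $h$, which does not change $O_h$. Let
$$H_m=\Big\{|W_m|\le K_0,\ \sum_{i\le m}h(Z_i)\ge t\sqrt m\Big\}.$$
For $a,b$ as above, write $D(x,a,b)=\beta_{xab}h+R$, where $\beta_{xab}>0$ and $R\perp h$. Apply Lemma 2(b) with $\zeta=h$ for the lower bound and $\zeta=(h,R)$ for the upper bound. Since $h\perp V$, the two Gaussian coordinates are independent. We obtain
$$\limsup_m\mathbb P(x\text{ is bad}\mid H_m)\le\frac{c_2}{c_1}\sum_{a,b}\mathbb P(N_{xab}\le1-\beta_{xab}t),$$
where the centered Gaussian variables $N_{xab}$ do not depend on $t$. The right side tends to zero as $t\to\infty$. By the reverse Fatou lemma and bounded convergence, some fixed $t$ gives $\mathbb E[\lambda(\text{bad})\mid H_m]\le\eta/2$ for all large $m$. Markov's inequality and the lower bound on $\mathbb P(H_m)$ prove (6.8).

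Given the event in (6.8), Lemma 2(c) yields $|W_{m+l}|<\delta$ for some $l\le L$, with probability bounded below. The added studies satisfy $\int|\Sigma_{m+l}-\Sigma_m|_1dx\le L$. By absolute continuity, for large $m$ the set where $|\Sigma_{m+l}-\Sigma_m|_1>\sqrt m/2$ has $\lambda$-measure at most $\eta$.

Discard the exponentially unlikely events from Step 1. Then $O_h(x)$ leads by $K$ at time $m+l$ for all $x\in A$ outside a set of $\lambda$-measure $3\eta$. Its coordinates differ by at most $\delta\sigma(x)$. By (6.5) and (6.7), $G_{m+l}>\epsilon+\eta$. Thus the events $E_m=\{|W_m|<\delta,\ e_{CSV}(m)>e_{opt}+\epsilon\}$ satisfy
$$\sum_{l=0}^L\mathbb P(E_{m+l})\ge c'm^{-r/2}$$
for large $m$. This proves the analogue of Theorem 2(b).

Finally, let $r\le2$ and $s_n=\sum_{m\le n}m^{-r/2}$, so that $s_n\to\infty$. We have $\sum_{m\le n}\mathbb P(E_m)\ge c''s_n$ for large $n$. By Lemma 2(a),
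$$\mathbb P(E_m\cap E_{m+j})\le\mathbb P(|W_m|<\delta)\,\mathbb P(|W_j|<2\delta)\le C(mj)^{-r/2},$$
so $\sum_{i,j\le n}\mathbb P(E_i\cap E_j)=O(s_n^2)$. For events with divergent total probability, the inequality of Kochen and Stone (1964) states that
$$\mathbb P(E_m\text{ infinitely often})\ge\limsup_n\frac{\big(\sum_{m\le n}\mathbb P(E_m)\big)^2}{\sum_{i,j\le n}\mathbb P(E_i\cap E_j)},$$
and here the right side is positive. The variable $\limsup e_{CSV}(m)$ is invariant under finite permutations of the studies, so it is almost surely constant [Hewitt and Savage (1955)]. It is therefore at least $e_{opt}+\epsilon$. If $\gamma_2>0$, take $r$ least with $\gamma_r=\gamma_2$ and let $\epsilon\uparrow\gamma_2$. □
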